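# Exact belief propagation rates of tree-like Sourlas codes with biased messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rates at which belief propagation decodes Sourlas' parity check codes when the bias of the message is a design parameter. We consider locally tree-like codes, require the bit error to be a vanishing fraction of the error made by guessing from the prior, and assume a symmetric channel whose log-likelihood ratio has a finite third moment. The optimal rate for $t$ iterations, over all connectivities and biases, is the largest area of a $t$-step staircase under an explicit curve. The whole area under that curve is Shannon's capacity. For regular codes with one common bias the optimum is a single step, however many iterations are used, and lies between $0.3138$ and $1/e$ times the capacity. We also find the leading correction to this value at large connectivity. The same regular graphs approach capacity if the bias may differ from bit to bit.

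## 1 Introduction

Shannon's theorem [1] gives the largest rate at which a noisy channel can be used reliably when no limit is placed on the decoder. A practical decoder only exchanges local messages for a limited time, and the largest rate available to it is known in few cases.

Sourlas [2] related parity check codes to Ising systems. A message $\xi\in\{\pm1\}^N$ is encoded as $M$ products $J^0_\mu=\prod_{i\in\mu}\xi_i$. The code is a bipartite graph of bits and checks, in which we count edges with their multiplicity. It is *regular* if every check has $K$ edges and every bit has $C$ edges. The bits are independent, and $\xi_i=-1$ with a probability $f_i\in(0,\frac12]$ known to the receiver. We call $f_i$ the *bias*, so that $f_i=\frac12$ is the unbiased case. The code rate, in nats, is
$$
R=\frac1M\sum_i h(f_i),\qquad h(f)=-f\ln f-(1-f)\ln(1-f).
$$

The channel is memoryless and symmetric, $p(J|{-1})=p(-J|1)$. Put
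$$
T=\frac{p(J|1)-p(J|{-1})}{p(J|1)+p(J|{-1})},\qquad \theta=|T|,\qquad \tau_l=\langle\theta^{2l}\rangle .
$$
Throughout the paper we assume that
$$
0<\langle(\operatorname{artanh}\theta)^3\rangle<\infty. \tag{1}
$$
This covers the binary symmetric channel (BSC) with flip rate $0<p<\frac12$, where $\theta=1-2p$, and the binary-input Gaussian channel. It excludes the erasure channel. The capacity is $R_c=\sum_{l\ge1}\tau_l/[2l(2l-1)]$.

We decode by belief propagation (BP) at Nishimori's temperature, starting from the priors. Let $P_i$ be the error probability of bit $i$ after $t$ iterations. We always evaluate it by density evolution [5], that is, on the computation tree with independent bits and noise. This is the true error probability whenever the neighbourhood explored from $i$ has no loop. Guessing from the prior errs with probability $f_i$, so we measure performance by
$$
\delta_i=\frac{P_i}{f_i},\qquad \delta=\frac{\sum_i h(f_i)\,\delta_i}{\sum_i h(f_i)} .
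$$
A rate is *attainable* if it is the limit of the rates of codes for which $\delta\to0$. The decisions then carry all but a vanishing fraction of the message entropy (Appendix A).

Regular codes were analysed by Kabashima and Saad [3] and by Vicente, Saad and Kabashima [4]. The equilibrium study in [4] concentrates on unbiased messages, because a biased message can be compressed first. Yet in its $K=5$ simulations BP performs well on biased messages and badly on unbiased ones. The authors also suggest varying $K$ or $C$ within a code to help the decoder. This leads to the following question. *If the sender may choose the bias, what rate can BP reach, and how much is gained by mixing connectivities?*

For optimal decoding, the mutual information of random codes of this kind is well understood [6, 7]. For low-density parity check (LDPC) codes, BP reaches capacity with spatial coupling [8] and, by a recent theorem of Mergen, without it. Kudekar and Urbanke [9] sharpen that theorem, and show that on the BSC an uncoupled ensemble needs irregular checks to do so. Khandekar and McEliece [10] conjectured that the number of iterations grows as the inverse of the gap to capacity. Sason and Wiechman [11] proved such a lower bound on the erasure channel, for ensembles with a positive fraction of degree-two nodes.

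Deliberately sparse messages were used by MacKay and Neal [12]. The work closest to ours concerns sparse superposition codes for the Gaussian channel [13, 14], later extended to other channels by spatial coupling [15]. There a flat power allocation stalls below capacity and a graded one does not. Our construction borrows this idea of grading. The threshold test for a rare bit is familiar from group testing [16]. What we add is the exact optimum for each number of iterations, with an upper bound valid for every Sourlas code.

The answer is expressed through the decreasing convex function
$$
D(\kappa)=\left\langle 2\theta e^{-2\kappa}\operatorname{artanh}(\theta e^{-2\kappa})\right\rangle=2\sum_{l\ge1}\frac{\tau_l}{2l-1}\,e^{-4l\kappa},\qquad \kappa\ge0 .
$$
It satisfies $D(0)<\infty$ and $\int_0^\infty D=R_c$. Define
$$
R_t=\sup_{\kappa_1\ge\dots\ge\kappa_t\ge\kappa_{t+1}=0}\ \sum_{j=1}^t(\kappa_j-\kappa_{j+1})\,D(\kappa_j). \tag{2}
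$$
We show that $R_t$ is the optimal rate for $t$ iterations. Random codes with one value of $K$ and $q$ classes of bits have optimal rate $R_q$ when the number of iterations is unrestricted. For the regular codes of [4] the answer is therefore $R_1=\max_\kappa\kappa D(\kappa)$, which is less than $R_c/e$.

Section 2 explains (2) by a naive argument. Section 3 gives exact bounds on single messages. The theorems are stated and proved in Section 4, and Section 5 concludes. Two appendices contain the elementary calculations.

## 2 Naive Mean Field Picture

This section is heuristic, and no proof depends on it.

Take a regular code with $f$ small and $\kappa=Kf$ of order one. Before decoding, the other bits of a check have a product of mean $(1-2f)^{K-1}\simeq e^{-2\kappa}$. They act as extra noise, and each check gives a bit an average log-likelihood ratio $D(\kappa)$. A bit equal to $-1$ must overcome prior log-odds of $\ln(1/f)$. It is therefore found if $CD(\kappa)>\ln(1/f)$, and missed otherwise. Since $R\simeq\kappa\ln(1/f)/C$, decoding starts only if $R<\kappa D(\kappa)$.

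Now let some bits have more checks or a weaker prior. They are found first, which lowers the undecoded load on each check from $\kappa_1$ to $\kappa_2$. This class can carry a rate $(\kappa_1-\kappa_2)D(\kappa_1)$, the next class can carry $(\kappa_2-\kappa_3)D(\kappa_2)$, and so on. Adding these rates gives (2).

The argument ignores partially decoded bits and says nothing about unbiased messages or structured graphs. We shall see that none of these improves on (2).

## 3 Belief Propagation

On the computation tree, every message sent by a bit is its posterior mean $m$ given the data in a subtree. We count its final belief among its messages. Since these posteriors are exact, our upper bounds on the rate apply to any decoder that uses the same tree, including BP at other temperatures.

### 3.1 Check Nodes

Consider an edge from a check to a bit $i$. Let $U$ be the product of the messages entering the check on its other edges. These messages are independent of one another, of $\xi_i$ and of $\theta$. The likelihood of $\xi_i$ is proportional to $1+\xi_iTU$, so the log-likelihood ratio in favour of its true value is
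$$
y=2\operatorname{artanh}(\xi_iTU).
$$
Given $r=\theta|U|$, it equals $\pm2\operatorname{artanh}r$ with probabilities $(1\pm r)/2$, whatever the value of $\xi_i$. Hence
$$
\langle y\rangle=2\sum_{l\ge1}\frac{\tau_l}{2l-1}\langle U^{2l}\rangle\ge0. \tag{3}
$$
Put $V=2\langle\operatorname{artanh}^2\theta\rangle/\tau_1$ and $\Delta(l_0)=2\sum_{l>l_0}\tau_l/(2l-1)$. By (1), $V$ is finite and $\Delta(l_0)\to0$ as $l_0\to\infty$.

**Lemma 1.**

(a) *With $D(\infty)=0$, we have $D(-\frac14\ln\langle U^2\rangle)\le\langle y\rangle\le D(0)\langle U^2\rangle$ and $\langle y^2\rangle\le V\langle y\rangle$.*

(b) *If $\kappa\ge0$ and $\langle U^{2l}\rangle\le Be^{-4\kappa\min(l,l_0)}$ for all $l\ge1$, then $\langle y\rangle\le B\,[D(\kappa)+\Delta(l_0)e^{-4\kappa l_0}]$.*

### 3.2 Bit Nodes

A message of a bit with bias $f$ is built from a sum $Y$ of independent check messages. Write $d=\langle Y\rangle$ and $L=\ln[(1-f)/f]$. Lemma 1 gives $\operatorname{Var}Y\le Vd$.

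Let $\pi=(1-m)/2$ be the posterior probability of the value $-1$. When the bit does equal $-1$, we have $\pi/(1-\pi)=e^{Y-L}$. The *relative error* of the message is $\rho=\langle\min(\pi,1-\pi)\rangle/f\le1$. For the final belief of bit $i$ it equals $\delta_i$. We call the message *$(\gamma,\eta)$-silent* if
$$
P(\pi\le\eta\mid\xi=-1)\ge1-\gamma .
$$

**Lemma 2.**

(a) *$\rho=\langle\min(1,e^{L-Y})\rangle\ge\frac12e^{-d}$, and $2f\rho\le1-\langle m^2\rangle\le4f\rho$.*

(b) *Let $L>0$ and $0<\epsilon<1$. If $d\ge(1+\epsilon)L$, then $\rho\le e^{-\epsilon L/2}+8V/(\epsilon^2L)$. If $d\le(1-\epsilon)L$, the message is $(4V/(\epsilon^2L),\,e^{-\epsilon L/2})$-silent.*

(c) *Suppose the message is $(\gamma,\eta)$-silent, $l_0\ge1$ is an integer and $a=1-\gamma-2l_0\eta>0$. Then $\rho\ge1-\gamma$, and $\langle m^{2l}\rangle\le1-4af\min(l,l_0)$ for all $l\ge1$.*

Both lemmas are proved in Appendix A. By part (c), a silent bit disturbs its checks almost as much as a bit about which nothing has been learned.

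## 4 Decoding Dynamics

### 4.1 Arbitrary Codes

**Theorem 1.** *Assume (1) and fix $t\ge1$. Over all graphs and biases, the supremum of the rates attainable in $t$ iterations is $R_t$. Moreover, for each $\epsilon'>0$ there is a constant $\Gamma$, depending only on $\epsilon'$, $t$ and the channel, such that every code satisfies*
$$
(1-\Gamma\delta)\,R\le R_t+\epsilon'. \tag{4}
$$
*If the biases are bounded below by a fixed positive number, no positive rate is attainable in $t$ iterations.*

We prove the upper bounds here. Codes approaching $R_t$ are constructed in Section 4.2.

*Proof.* Fix $0<\epsilon<\frac14$. Choose $l_0\ge1$ with $\Delta(l_0)\le2\epsilon\tau_1$, and put $\eta=\epsilon/(2l_0)$ and $a=1-2\epsilon$. Choose $f_0\le\eta$ so small that $e^{4l_0f_0}\le1+\epsilon$ and, for every $f\le f_0$,
$$
h(f)\le(1+\epsilon)fL,\qquad \frac{4V}{\epsilon^2L}\le\epsilon,\qquad e^{-\epsilon L/2}\le\eta .
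$$
Write $\widetilde D(\kappa)=(1+\epsilon)^2D(a\kappa)$. Let $d_i^s$ be the sum of $\langle y\rangle$ over all edges of bit $i$ at iteration $s$, with $d_i^0=0$. By (3), each message of that bit has $d\le d_i^s$.

*Bits with $f_i\le f_0$.* Let $H_0$ be the set of these bits, and define recursively
$$
\kappa_\mu^s=\sum_{i\in\mu,\ i\in H_s}f_i,\qquad
H_{s+1}=\Big\{i\in H_s:\ \sum_{\mu\ni i}\widetilde D(\kappa_\mu^s)\le(1-\epsilon)L_i\Big\}.
$$
These sets depend on the code, but not on the message or the noise.

We claim that at iteration $s$ all messages of bits in $H_s$ are $(\epsilon,\eta)$-silent. This holds at $s=0$, where $\pi=f_i\le\eta$. Assume it at $s$, and consider an edge from a check $\mu$ to a bit $i\in H_s$. Independence and Lemma 2(c) give
$$
\langle U^{2l}\rangle\le e^{-4a(\kappa_\mu^s-f_0)\min(l,l_0)}\le(1+\epsilon)\,e^{-4a\kappa_\mu^s\min(l,l_0)}. \tag{5}
$$
For every $\kappa\ge0$ we have $\Delta(l_0)e^{-4\kappa l_0}\le2\epsilon\tau_1e^{-4\kappa}\le\epsilon D(\kappa)$. Lemma 1(b) therefore gives $\langle y\rangle\le\widetilde D(\kappa_\mu^s)$. Thus $d_i^{s+1}\le(1-\epsilon)L_i$ for $i\in H_{s+1}$, and Lemma 2(b) proves the claim.

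In particular $\delta_i\ge\frac12$ on $H_t$, so
$$
\frac1M\sum_{i\in H_t}h(f_i)\le2R\delta. \tag{6}
$$
Each bit of $H_s\setminus H_{s+1}$ violates the inequality that defines $H_{s+1}$. Multiply by $f_i$, sum over these bits and over $s$, and collect the terms by checks:
$$
(1-\epsilon)\sum_{i\in H_0\setminus H_t}f_iL_i\le\sum_\mu\sum_{s=0}^{t-1}(\kappa_\mu^s-\kappa_\mu^{s+1})\,\widetilde D(\kappa_\mu^s). \tag{7}
$$
For each $\mu$, the inner sum can only increase if $\kappa_\mu^t$ is replaced by $0$. Applying (2) to the numbers $a\kappa_\mu^s$ bounds it by $(1+\epsilon)^2R_t/a$. Hence
$$
\frac1M\sum_{i\in H_0\setminus H_t}h(f_i)\le c_\epsilon R_t,\qquad c_\epsilon=\frac{(1+\epsilon)^3}{(1-\epsilon)(1-2\epsilon)}. \tag{8}
$$

*Bits with $f_i>f_0$.* Let $G$ be the set of these bits. For every bit put $v_i^s=f_ie^{-d_i^s}$. By Lemma 2(a), its messages at iteration $s$ satisfy $\langle m^2\rangle\le1-v_i^s$, and $\delta_i\ge v_i^t$. Write $v_e^s$ for the value at the bit of an edge $e$. Lemma 1(a) gives
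$$
\sum_iv_i^s\,d_i^{s+1}\le D(0)\sum_\mu\sum_{e\in\mu}v_e^s\prod_{e'\in\mu,\ e'\ne e}(1-v_{e'}^s)\le D(0)M. \tag{9}
$$
The last step holds because the sum over $e$ is the probability that exactly one of several independent events occurs.

Set $w_0=f_0$ and $w_{s+1}=f_0\exp[-2tD(0)/(\epsilon w_s)]$. By (9), at most $\epsilon M/(2t)$ bits have both $v_i^s\ge w_s$ and $d_i^{s+1}>2tD(0)/(\epsilon w_s)$. Every other bit of $G$ with $v_i^s\ge w_s$ has $v_i^{s+1}\ge w_{s+1}$. After $t$ steps, all but $\epsilon M/2$ bits of $G$ therefore have $\delta_i\ge w_t$. It follows that
$$
\frac1M\sum_{i\in G}h(f_i)\le\frac{|G|}M\le\frac\epsilon2+\frac{R\delta}{h(f_0)\,w_t}. \tag{10}
$$

Adding (6), (8) and (10), and taking $\epsilon$ small, proves (4). If the biases have a fixed positive lower bound, choose $f_0$ below it. Then $G$ contains every bit, and (10) shows that $\delta\to0$ forces $\limsup R\le\epsilon/2$ for every $\epsilon$. ∎

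### 4.2 Codes with $q$ Classes of Bits

We turn to random codes in which every check has $K$ edges. A bit of class $j\in\{1,\dots,q\}$ has $C_j$ edges and bias $f_j$, and the class holds a fraction $\lambda_j>0$ of all edges. The edges are matched to the checks uniformly at random. There are $n_j=K\lambda_j/C_j$ bits of class $j$ per check, so $R=\sum_jn_jh(f_j)$.

We let $N\to\infty$ with these parameters and $t$ fixed. By the standard local convergence of this ensemble [5], the fraction of bits whose explored neighbourhood contains a loop tends to zero, and $\delta$ converges in probability to its value on a random tree. In that tree each bit below a check has class $j$ with probability $\lambda_j$, independently, and the classes are known to the decoder. The check messages are then identically distributed, with
$$
\langle U^{2l}\rangle=\Big(\sum_j\lambda_j\langle m_j^{2l}\rangle\Big)^{K-1}, \tag{11}
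$$
where $m_j$ is built from $C_j-1$ check messages of the preceding step. Lemmas 1 and 2 apply unchanged.

**Theorem 2.** *Assume (1). For ensembles with at most $q$ classes, the supremum of the rates attainable in $t$ iterations is $R_{\min(q,t)}$. If the number of iterations is unrestricted, with $N\to\infty$ taken first, it is $R_q$. These values are unchanged if all classes must have the same bias. They are also unchanged if, instead, all classes must have the same connectivity.*

*Proof. Construction.* Let $k=\min(q,t)$, or $k=q$ in the unrestricted case. By continuity it suffices to consider $\kappa_1>\dots>\kappa_k>\kappa_{k+1}=0$ in (2). Fix $0<\epsilon<1$. Let all $C_j$ and $L_j$ tend to infinity in such a way that $C_jD(\kappa_j)/L_j\to1+2\epsilon$. Either of the following choices does this:
$$
L_j=L,\quad C_j=\left\lceil\frac{(1+2\epsilon)L}{D(\kappa_j)}\right\rceil;
\qquad\text{or}\qquad
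C_j=C,\quad L_j=\frac{C\,D(\kappa_j)}{1+2\epsilon}.
$$
With $f_j=1/(1+e^{L_j})$ and $b_j=\kappa_j-\kappa_{j+1}$, put
$$
Z=\sum_j\frac{b_j}{f_j},\qquad K=\lceil Z\rceil,\qquad \lambda_j=\frac{b_j}{f_jZ}.
$$
Then $K\lambda_jf_j\to b_j$. Since $h(f)/(fL)\to1$ as $f\to0$,
$$
R\to\frac1{1+2\epsilon}\sum_jb_jD(\kappa_j).
$$

We show that after $s\le k$ iterations all messages of classes $1,\dots,s$ have $\rho\to0$. The statement is empty for $s=0$. Assume it for some $s<k$. Lemma 2(a), with $\rho\le1$ for the remaining classes, gives
$$
\sum_j\lambda_j\big(1-\langle m_j^2\rangle\big)\le\frac{4\kappa_{s+1}+o(1)}K .
$$
By (11) and Lemma 1(a), the next check messages have $\langle y\rangle\ge D(\kappa_{s+1})-o(1)$. For $j\le s+1$ we have $D(\kappa_{s+1})\ge D(\kappa_j)$, so eventually $(C_j-1)\langle y\rangle\ge(1+\epsilon)L_j$. Lemma 2(b) completes the induction.

Thus $\delta\to0$ after $k$ iterations. Further iterations add data and cannot increase the error. Letting $\epsilon\to0$ gives the lower bounds in Theorems 1 and 2.

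*Upper bound.* Take a sequence of ensembles with $\delta\to0$ and with $R$ converging to a positive number. The number $t$ of iterations may vary along the sequence. Choose $\epsilon$, $l_0$ and $f_0$ as in Section 4.1, noting that these choices do not involve $t$.

We first show that the classes with $f_j>f_0$ contribute $o(1)$ to the rate. Otherwise, along a subsequence, one such class has $n_j\ge c>0$. Its relative error tends to zero and is at least $\frac12e^{-C_jD(0)}$, so $C_j\to\infty$. Suppose its messages have $d\le\ln2$ at some iteration, as they do initially. Then $1-\langle m_j^2\rangle\ge f_0/2$ by Lemma 2(a). Since $(K-1)\lambda_j\ge cC_j-1$, equation (11) and Lemma 1(a) show that at the next iteration
$$
d\le C_jD(0)\,e^{-(cC_j-1)f_0/2}\le\ln2
$$
for large $C_j$. The relative error of the class thus stays at least $\frac14$ for all $t$, which is a contradiction.

Let $H_0$ be the set of the other classes, and define
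$$
\kappa^s=K\sum_{j\in H_s}\lambda_jf_j,\qquad H_{s+1}=\{j\in H_s:\ C_j\widetilde D(\kappa^s)\le(1-\epsilon)L_j\}.
$$
If the classes in $H_s$ are $(\epsilon,\eta)$-silent, then (11) and Lemma 2(c) give (5) with $\kappa^s$ in place of $\kappa_\mu^s$, because $\kappa^s/K\le f_0$. The induction of Section 4.1 therefore applies, and the classes in $H_t$ contribute at most $2R\delta$ to the rate. Since $n_jC_j=K\lambda_j$, the analogue of (7) is
$$
(1-\epsilon)\sum_{j\in H_0\setminus H_t}n_jf_jL_j\le\sum_{s=0}^{t-1}(\kappa^s-\kappa^{s+1})\widetilde D(\kappa^s).
$$
The set $H_s$ can shrink at most $q$ times, so at most $\min(q,t)$ terms on the right are nonzero. Hence
$$
R\le c_\epsilon R_{\min(q,t)}+2R\delta+o(1).
$$
Letting $\epsilon\to0$ finishes the proof. ∎

### 4.3 Shannon's Limit

The following properties of (2) are proved in Appendix B.

**Proposition 3.** *Assume (1).*

(a) *The function $\kappa D(\kappa)$ has a unique maximizer $\kappa_*$, and*
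$$
0.3138\ldots=\frac{\ln(3/2)\,\ln5}{3\ln2}\le\frac{R_1}{R_c}<\frac1e=0.3678\ldots
$$

(b) *Let $r_0=0$ and $r_t=e^{r_{t-1}-1}$. Then $R_t\le r_tR_c$. Along any family of channels with $\tau_2/\tau_1\to0$, such as the BSC with $p\to\frac12$, we have $R_t/R_c\to r_t$.*

(c) *The constant $A=\frac12\big(\int_0^\infty\sqrt{-D'(\kappa)}\,d\kappa\big)^2$ is finite, and*
$$
R_c-R_t\le\frac A{t+1},\qquad \lim_{t\to\infty}t\,(R_c-R_t)=A .
$$

Regular codes with one common bias are the case $q=1$ of Theorem 2. Their optimal rate is thus about a third of capacity on every channel satisfying (1). For the BSC with $p=0.1$ one finds $\kappa_*\simeq0.225$ and $R_1\simeq0.186$ bits, while $R_c\simeq0.531$ bits. On a very noisy BSC, one, two, three and four classes give about $37\%$, $53\%$, $63\%$ and $69\%$ of capacity.

The second choice of parameters in Section 4.2 uses the regular $(K,C)$ graphs of [4] without modification. By (c), these graphs approach Shannon's limit under BP once the uniform prior field is replaced by a field that depends on the site.

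### 4.4 Finite $C$ Case

We return to regular codes with a common bias, and ask how the best rate depends on $C$. Fix $\delta_0\in(0,1)$. Let $R_{\rm reg}(C)$ be the supremum of $Kh(f)/C$ over all $K$, $f$ and $t$ for which $\delta\le\delta_0$. Let
$$
\sigma^2(\kappa)=\langle4\operatorname{artanh}^2(\theta e^{-2\kappa})\rangle-D(\kappa)^2>0
$$
be the variance of a check message with $|U|=e^{-2\kappa}$, and put $\sigma_*=\sigma(\kappa_*)$.

**Theorem 4.** *Assume (1). As $C\to\infty$,*
$$
R_{\rm reg}(C)=R_1+\big(\kappa_*\sigma_*+o(1)\big)\sqrt{\frac{\ln C}{C}} .
$$
*The same expansion holds if only two iterations are allowed.*

The logarithm arises because finding a fraction of about $C^{-1/2}$ of the rare bits is enough to set off the decoding of the others. We use the Berry–Esseen theorem [17]. For $n$ independent, identically distributed variables with variance $\sigma^2>0$ and third absolute central moment $\mu_3$, the distribution function of the standardized sum is within $3\mu_3/(\sigma^3\sqrt n)$ of the normal one. Here $|y|\le2\operatorname{artanh}\theta$, so $\mu_3$ is bounded by (1).

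*Proof.* Fix $0<\epsilon<1$.

*Lower bound.* Choose $f$ and $K$ by
$$
L=CD(\kappa_*)+(1-\epsilon)\sigma_*\sqrt{C\ln C},\qquad K=\lceil\kappa_*/f\rceil .
$$
Then $f$ is exponentially small in $C$. Since $h(f)\ge fL$,
$$
R\ge\frac{\kappa_*L}{C}=R_1+(1-\epsilon)\kappa_*\sigma_*\sqrt{\frac{\ln C}C}.
$$

At the first iteration $U=(1-2f)^{K-1}=e^{-2\kappa_*}+O(f)$. For a sum $Y$ of $C-1$ check messages, the level $L+1$ lies $(1-\epsilon+o(1))\sqrt{\ln C}$ standard deviations above the mean. Put $\zeta=C^{-1/2+\epsilon/4}$. For large $C$, the Berry–Esseen theorem gives
$$
P(Y>L+1)\ge C^{-(1-\epsilon)^2/2+o(1)}-O(C^{-1/2})\ge2\zeta .
$$
By Lemma 2(a), the outgoing messages have $\rho\le1-2\zeta(1-e^{-1})\le1-\zeta$.

At the second iteration we therefore have $\langle U^2\rangle\ge[1-4f(1-\zeta)]^{K-1}$. Lemma 1(a) and the convexity of $D$ give
$$
\langle y\rangle\ge D(\kappa_*)+\kappa_*|D'(\kappa_*)|\,\zeta-O(f).
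$$
The final belief then has $d-L\ge cC^{1/2+\epsilon/4}$ for some $c>0$, and $\operatorname{Var}Y=O(C)$. Lemma 2(a) and Chebyshev's inequality yield
$$
\delta\le e^{-(d-L)/2}+\frac{4\operatorname{Var}Y}{(d-L)^2}\to0 .
$$

*Upper bound.* Take any sequence of regular codes with $C\to\infty$ and
$$
R\ge R_1+(1+\epsilon)\kappa_*\sigma_*\sqrt{\frac{\ln C}{C}}. \tag{12}
$$
It suffices to show that $\delta\to1$ along a subsequence, uniformly in $t$. Put $\kappa=Kf$ and pass to a subsequence on which $\kappa\to\kappa_\infty\in[0,\infty]$. Since $h(f)\le f(L+2)$,
$$
L+2\ge CR/\kappa. \tag{13}
$$

*Case $\kappa_\infty=0$.* Here $L/C\to\infty$, while $d\le CD(0)$ at every iteration. Lemma 2(b) and (c) give $\delta\to1$.

*Case $\kappa_\infty=\infty$.* Suppose the messages have $\rho\ge\frac12$, as they do initially. Then $\langle U^2\rangle\le(1-f)^{K-1}\le2e^{-\kappa}$. By Lemma 1(a) and (13), the next messages have $d\le\omega(L+2)$, where
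$$
\omega=2D(0)\,\kappa e^{-\kappa}/R_1\to0 .
$$
For $0<z\le1$ we have $L+z\ge z(L+2)/2$, and hence
$$
1-\rho\le z+P(Y>L+z)\le z+\frac{Vd+d^2}{(L+z)^2}\le z+\frac{4(V\omega+\omega^2)}{z^2}.
$$
With $z=\omega^{1/3}$ this tends to zero. The hypothesis $\rho\ge\frac12$ is thus preserved, and $\delta\to1$ uniformly in $t$.

*Case $0<\kappa_\infty<\infty$.* By (13), $f$ is exponentially small in $C$. Put
$$
\gamma=(\ln C)^{1/4}C^{-1/2},\qquad \eta=C^{-2},\qquad l_0=C .
$$
Suppose the messages are $(\gamma,\eta)$-silent, as they are initially. The estimates that follow are uniform over all messages with this property. With $a=1-\gamma-2/C$, Lemma 2(c) and Lemma 1(b) give
$$
\langle U^{2l}\rangle\le e^{-4a(\kappa-f)\min(l,C)},\qquad \langle y\rangle\le D(\kappa)+O(\gamma).
$$
In particular $\langle U^4\rangle\le e^{-8\kappa_\infty}+o(1)$. Lemma 2(a) gives $\langle U^2\rangle\ge(1-4f)^{K-1}=e^{-4\kappa_\infty}+o(1)$. Together these imply that $|U|\to e^{-2\kappa_\infty}$ in probability. The first two moments of $y$ given $|U|$ are continuous on $[0,1]$, so $\operatorname{Var}y\to\sigma^2(\kappa_\infty)$.

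For a sum of $C-1$ or $C$ check messages, (13) now gives
$$
L-2\ln C-d\ge\frac C\kappa\,[R-\kappa D(\kappa)]-O(C\gamma).
$$
If $\kappa_\infty\ne\kappa_*$, the right side is at least a positive multiple of $C$. If $\kappa_\infty=\kappa_*$, then (12) and $\kappa D(\kappa)\le R_1$ show that it is at least $(1+\epsilon-o(1))\sigma_*\sqrt{C\ln C}$. In both cases it eventually exceeds $\sqrt{\ln C}$ standard deviations of $Y$. The Berry–Esseen theorem gives
$$
P(Y>L-2\ln C)=O(C^{-1/2})\le\gamma .
$$
Outside this event, a bit equal to $-1$ has $\pi\le e^{Y-L}\le\eta$. The messages therefore remain $(\gamma,\eta)$-silent at every iteration, and $\delta\ge1-\gamma$ for all $t$. ∎

## 5 Concluding Remarks

On locally tree-like graphs and channels satisfying (1), the optimal rate of Sourlas codes after $t$ iterations is the staircase area $R_t$. A single value of $K$ suffices to approach it, so varying $K$ gains nothing at fixed $t$ and vanishing error. Mixing values of $C$ does gain, and exactly the same gain is available from mixing biases. Compressing the message to an unbiased one reduces the attainable rate at fixed $t$ to zero.

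These results describe limits and are not practical designs. Our constructions have $K$ exponential in $C$. The correction in Theorem 4 is positive and decays slowly, so the small codes simulated in [4] need not be close to the limit $R_1$. We have not treated graphs with many short loops, or the exact optimum over all codes at a fixed positive error.

## Appendix A. Bounds on Single Messages

*Proof of Lemma 1.* Inserting $\langle U^2\rangle^l\le\langle U^{2l}\rangle\le\langle U^2\rangle$ in (3) gives the bounds on $\langle y\rangle$ in (a). Convexity gives $\operatorname{artanh}(\theta|U|)\le|U|\operatorname{artanh}\theta$, so
$$
\langle y^2\rangle\le4\langle\operatorname{artanh}^2\theta\rangle\langle U^2\rangle .
$$
The first term of (3) gives $\langle y\rangle\ge2\tau_1\langle U^2\rangle$, which completes (a). Part (b) follows by splitting (3) at $l_0$. ∎

*Proof of Lemma 2.* Since $\pi$ is a posterior probability, every bounded function $\phi$ satisfies
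$$
\langle\pi\phi(\pi)\rangle=f\,\langle\phi(\pi)\mid\xi=-1\rangle. \tag{A1}
$$

(a) Taking $\phi=\min(1,(1-\pi)/\pi)$ gives the formula for $\rho$. The law of $y$ in Section 3.1 gives $\langle e^{-y}\rangle=1$, so $\langle e^{-Y}\rangle=1$. Since $\max(-Y,0)\le e^{-Y-1}$, we get $\langle\max(Y,0)\rangle\le d+1/e$. As $L\ge0$, Jensen's inequality yields
$$
\rho\ge\langle e^{-\max(Y,0)}\rangle\ge e^{-d-1/e}\ge\tfrac12e^{-d}.
$$
The last assertion holds because $1-m^2=4\pi(1-\pi)$ lies between two and four times $\min(\pi,1-\pi)$.

(b) If $d\ge(1+\epsilon)L$, then $d-(1+\epsilon/2)L\ge\epsilon d/(2+2\epsilon)$. Chebyshev's inequality gives
$$
P\big(Y\le(1+\epsilon/2)L\big)\le\frac{8V}{\epsilon^2L},
$$
and the bound on $\rho$ follows from (a). If $d\le(1-\epsilon)L$, it gives $P(Y>(1-\epsilon/2)L)\le4V/(\epsilon^2L)$. Outside this event, a bit equal to $-1$ has $\pi\le e^{Y-L}\le e^{-\epsilon L/2}$.

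(c) The condition $a>0$ implies $\eta<\frac12$. The function $\phi$ used in (a) then equals $1$ for $\pi\le\eta$, so $\rho\ge1-\gamma$. For $l\le l_0$ and $\pi\le\eta$,
$$
1-(1-2\pi)^{2l}\ge4l\pi(1-2l\pi)\ge4l\pi(1-2l_0\eta).
$$
By (A1), $\langle\pi\mathbf 1_{\pi\le\eta}\rangle\ge f(1-\gamma)$. Hence $1-\langle m^{2l}\rangle\ge4alf$. For $l>l_0$ use $m^{2l}\le m^{2l_0}$. ∎

*Residual entropy.* By Fano's inequality, the entropy of $\xi_i$ given its estimate is at most $h(f_i\delta_i)$. The bounds $h(x)\le x\ln(e/x)$ and $h(f)\ge\frac12f\ln(e/f)$ for $f\le\frac12$ give $h(f_i\delta_i)\le2\delta_i\ln(e/\delta_i)\,h(f_i)$. By concavity,
$$
\sum_ih(f_i\delta_i)\le2\delta\ln(e/\delta)\sum_ih(f_i).
$$

## Appendix B. The Staircase

This appendix proves Proposition 3. Put $\alpha_l=1/[2l(2l-1)]$, so that
$$
\sum_l\alpha_l=\ln2,\qquad R_c=\sum_l\alpha_l\tau_l,\qquad D(\kappa)=\sum_l\alpha_l\tau_l\,4l\,e^{-4l\kappa}. \tag{B1}
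$$

(a) The function $\kappa D(\kappa)$ is positive on $(0,\infty)$ and vanishes at both ends. Put $x=4\kappa$, and let a bar denote the average over $l$ with weights proportional to $\tau_le^{-xl}/(2l-1)$. Then
$$
\frac{d}{dx}\ln(\kappa D)=\frac1x-\bar l .
$$
At a stationary point $x=1/\bar l\le1$, and the second derivative equals $\overline{l^2}-2\bar l^{\,2}$.

The ratio $\overline{l^2}/\bar l$ is the mean of $l$ under the weights $[l\tau_l/(2l-1)]\,e^{-xl}$. The bracket decreases with $l$, so this mean is at most that of the geometric weights $e^{-xl}$:
$$
\frac{\overline{l^2}}{\bar l}\le\frac1{1-e^{-x}}<1+\frac1x\le\frac2x=2\bar l .
$$
Every stationary point is thus a strict local maximum, so there is only one.

By (B1), $\kappa D(\kappa)=\sum_l\alpha_l\tau_l\varphi_l$ with $\varphi_l=4l\kappa e^{-4l\kappa}\le1/e$. Equality holds for at most one $l$, and every $\tau_l$ is positive. Hence $R_1<R_c/e$.

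For the lower bound take $e^{-2\kappa}=2/3$. Then $\varphi_{l+1}/\varphi_l\le8/9$, so both $\varphi_l$ and $\tau_l$ decrease with $l$. Chebyshev's sum inequality gives
$$
\frac{R_1}{R_c}\ge\frac{\sum_l\alpha_l\varphi_l}{\sum_l\alpha_l}=\frac{\frac12\ln\frac32\cdot\frac43\operatorname{artanh}\frac23}{\ln2}=\frac{\ln(3/2)\,\ln5}{3\ln2}.
$$

(b) Let $s_t$ be the supremum (2) for the curve $e^{-x}$, with $s_0=0$. Fixing the step next to the origin gives
$$
s_t=\sup_{x\ge0}e^{-x}(x+s_{t-1})=e^{s_{t-1}-1},
$$
so $s_t=r_t$. By scaling, the $l$th term of $D$ in (B1) contributes at most $r_t\alpha_l\tau_l$ to any staircase. Thus $R_t\le r_tR_c$. Keeping only $l=1$ gives $R_t\ge r_t\tau_1/2$, while $R_c\le\tau_1/2+\tau_2$. This proves the limit.

(c) The function $g=-D'$ is positive, continuous and decreasing on $(0,\infty)$. It satisfies $g(\kappa)\le8\tau_1/(e^{4\kappa}-1)$, so $A$ is finite.

The points $\kappa_j$ cut $[0,\infty)$ into $t+1$ cells. In a cell $[u,v]$, including the unbounded one, the area between the curve and the staircase is $\int_u^v(\kappa-u)g(\kappa)\,d\kappa$. Since $g$ decreases, $(\kappa-u)\sqrt{g(\kappa)}\le\int_u^\kappa\sqrt g$. This area is therefore at most $\frac12(\int_u^v\sqrt g)^2$. Choosing cells with equal values of $\int\sqrt g$ gives $R_c-R_t\le A/(t+1)$.

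For the converse, take staircases within $t^{-2}$ of the supremum, and fix a compact interval $I\subset(0,\infty)$. A cell that meets $I$ in $[u',v']$ loses an area of at least $\frac12g(v')(v'-u')^2$. The total loss tends to zero, so the lengths $v'-u'$ tend to zero uniformly. By the uniform continuity and positivity of $g$ on $I$, each such loss is at least $\frac12(1-o(1))(\int_{u'}^{v'}\sqrt g)^2$. The Cauchy–Schwarz inequality over at most $t+1$ cells gives
$$
\liminf_{t\to\infty}t\,(R_c-R_t)\ge\frac12\Big(\int_I\sqrt g\Big)^2 .
$$
Letting $I$ increase to $(0,\infty)$ completes the proof. ∎

## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).

[2] N. Sourlas, Nature **339**, 693 (1989).

[3] Y. Kabashima and D. Saad, Europhys. Lett. **44**, 668 (1998); **45**, 97 (1999).

[4] R. Vicente, D. Saad and Y. Kabashima, *Finite-connectivity systems as error-correcting codes*, Phys. Rev. E **60**, 5352 (1999).

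[5] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).

[6] A. Montanari, *Tight bounds for LDPC and LDGM codes under MAP decoding*, arXiv:cs/0407060.

[7] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, arXiv:1611.00814.

[8] S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **59**, 7761 (2013).

[9] S. Kudekar and R. Urbanke, *Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation*, arXiv:2612.39978. Mergen's theorem is described in its introduction.

[10] A. Khandekar and R. J. McEliece, *On the complexity of reliable communication on the erasure channel*, Proc. IEEE Int. Symp. Inf. Theory (2001).

[11] I. Sason and G. Wiechman, *Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel*, arXiv:0711.1056.

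[12] D. J. C. MacKay and R. M. Neal, *Good codes based on very sparse matrices*, in *Cryptography and Coding*, Lecture Notes in Computer Science 1025 (Springer, 1995).

[13] A. Joseph and A. Barron, *Fast sparse superposition codes have exponentially small error probability for R < C*, arXiv:1207.2406.

[14] C. Rush, A. Greig and R. Venkataramanan, *Capacity-achieving sparse superposition codes via approximate message passing decoding*, arXiv:1501.05892.

[15] J. Barbier, M. Dia and N. Macris, *Universal sparse superposition codes with spatial coupling and GAMP decoding*, arXiv:1707.04203.

[16] J. Scarlett and V. Cevher, *Near-optimal noisy group testing via separate decoding of items*, IEEE J. Sel. Top. Signal Process. **12**, 902 (2018).

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. (Wiley, 1971), Section XVI.5.
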